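# How many hidden states does a process need? Optimal approximation and minimax estimation with misspecified hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for misspecified hidden Markov models compare an estimator with the best model having $K$ states. We determine the worst-case error of this best model, up to logarithmic factors, for two basic classes of processes. For processes on $L$ letters whose memory decays at rate $\rho$, the Kullback–Leibler rate is $K^{-4\log(1/\rho)/\log L}$. This is the square of the error of a Markov chain with $K$ contexts. For Markov chains of order $p$ on $[0,1]^d$ with a positive $\beta$-Hölder transition density, it is $K^{-2\beta/(d(\lfloor p/2\rfloor+1))}$, and Gaussian emissions suffice. We deduce that maximum likelihood over finite hidden Markov models, penalized by the number of transitions, is minimax adaptive over these classes up to logarithmic factors. With the usual penalty, proportional to $K^2$, this remains true for finite alphabets and for odd $p$, but fails by a power of the sample size for even $p$.

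## 1 Introduction

Finite hidden Markov models (HMMs) are routinely fitted to series that were not generated by one. The usual justification is that they approximate general processes when the number of states grows. Whether this is an efficient way to learn a process depends on how fast they do so.

For misspecified HMMs of fixed size, Douc and Moulines (2012) proved that the maximum likelihood estimator (MLE) converges to the best approximation of the truth. Lehéricy (2018) allowed the size to be selected from the data. He proved an oracle inequality which, for emission families of fixed dimension, has the form
$$
\mathbf K(\hat\theta)\lesssim\inf_K\Big\{\inf_{\theta\text{ with }K\text{ states}}\mathbf K(\theta)+\frac{K^2(\log n)^{C}}{n}\Big\}.
$$
Here $\mathbf K$ is the Kullback–Leibler rate with respect to the true process, and the transition probabilities are constrained to lie within a logarithmic factor of $1/K$. He evaluated the right-hand side when the truth is itself a finite HMM. The minimax results of de Castro et al. (2016), Abraham et al. (2023) and Han et al. (2024) for HMMs also concern that case. Lecestre (2023) allows misspecification, and leaves the approximation error in his bounds.

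Minimizing $\mathbf K$ over HMMs of a given size is the approximate realization problem of Finesso et al. (2010), who proposed an algorithm for it. The approximation rates we know of for general processes use Markov chains of increasing order; see Fernández and Galves (2002), Csiszár and Talata (2010) and Gallo et al. (2013). It is known that a hidden state can be more economical than a state computed from the past (Löhr and Ay, 2009; Feng and Meng, 2026). To our knowledge, the size of this gain over a smoothness class has not been determined.

We determine it, together with its statistical consequences. The table gives the worst-case orders. Each entry is both an upper and a lower bound, up to logarithmic factors.

| True process | Best HMM with $K$ states | Minimax risk, and MLE with transition penalty | MLE with penalty $K^2\log n/n$ |
|---|---|---|---|
| $L$ letters, memory decay $\rho=L^{-\alpha}$ | $K^{-4\alpha}$ | $n^{-\frac{2\alpha}{2\alpha+1}}$ | $n^{-\frac{2\alpha}{2\alpha+1}}$ |
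| $\beta$-Hölder chain on $[0,1]^d$, odd order $p$ | $K^{-\frac{4\beta}{d(p+1)}}$ | $n^{-\frac{2\beta}{2\beta+d(p+1)}}$ | $n^{-\frac{2\beta}{2\beta+d(p+1)}}$ |
| $\beta$-Hölder chain on $[0,1]^d$, even order $p$ | $K^{-\frac{4\beta}{d(p+2)}}$ | $n^{-\frac{2\beta}{2\beta+d(p+1)}}$ | $n^{-\frac{2\beta}{2\beta+d(p+2)}}$ |

The minimax exponents have the classical form; see Clémençon (2000) for first-order chains. What is new is the approximation theorem and the performance of the MLE. Markov approximation does not give these results. In the first row it has error $K^{-2\alpha}$, and balancing this against $K^2/n$ only yields $n^{-\alpha/(\alpha+1)}$.

Our construction has three steps.

1. The conditional density is written as a mixture in which complicated components have small weight. On a finite alphabet this is the decomposition of Kalikow (1990).
2. Each component is evaluated from the middle. The hidden state holds the first half of its arguments, and then a guess of the second half, so that only one transition sees both. For a single function of a finite word this is a familiar device for nondeterministic automata (see Gruber and Holzer, 2007).
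3. A stationary process has a component at every time, and their windows overlap. We discard the configurations in which the overlapping components are jointly too complicated. Truncations in this spirit are used for tensor networks (Molnár et al., 2015). We show that discarding a mass $\delta$ per unit of time costs only about $\delta^2$ in Kullback–Leibler rate, after renormalization. This square is needed for the optimal exponents.

The role of parity comes from tensor rank. Given one hidden state, the past, the present observation and the future are independent. This fact underlies identifiability results for HMMs (Allman et al., 2009), and here it limits their power of approximation.

Section 2 sets up the framework and Section 3 states the results. Section 4 discusses open questions. Section 5 constructs the approximating models. Appendix A proves the lower bounds, and Appendix B analyzes the estimators.

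## 2 Notations and assumptions

We write $[K]=\{1,\dots,K\}$, $y_a^b=(y_a,\dots,y_b)$ and $x^+=\max(x,0)$. Intervals of times are intervals of integers. A function on a product space has *differences bounded by* $\eta$ if changing one coordinate changes its value by at most $\eta$.

The observation space $\mathcal Y$ is either $[L]$, with $L\ge2$, or $[0,1]^d$. It carries the uniform probability measure $\lambda$, and densities are taken with respect to powers of $\lambda$.

### 2.1 Hidden Markov models

An HMM $\theta=(K,\pi,\mathbf Q,\gamma)$ consists of an initial distribution $\pi$ and a transition matrix $\mathbf Q$ on $[K]$, and emission densities $(\gamma_x)_{x\in[K]}$. Its hidden chain is denoted by $(X_t)$. Its observations have density
$$
p_\theta(y_1^n)=\sum_{x_1^n}\pi(x_1)\prod_{t=1}^{n-1}\mathbf Q(x_t,x_{t+1})\prod_{t=1}^n\gamma_{x_t}(y_t).
$$
A density on $[0,1]^d$ is called *Gaussian* if it is proportional to $\exp(-u_0|y|^2+\langle u,y\rangle)$ with $u_0\ge0$ and $u\in\mathbb R^d$. Its *size* is $\max(u_0,|u|_\infty)$.

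### 2.2 Assumptions on the true distribution

The true process $(Y_t)_{t\in\mathbb Z}$ is stationary, with law $\mathbb P^*$ and finite-dimensional densities $p^*$. Let $g(y_{-\infty}^0)$ be a version of the conditional density of $Y_0$ given the past. Fix $B\ge2$. We work under one of two assumptions.

**[A⋆memory]** $\mathcal Y=[L]$ and $\rho\in(0,1)$. We have $1/B\le g\le B$, and $|g(y)-g(y')|\le B\rho^k$ whenever $y$ and $y'$ have the same last $k$ symbols.

**[A⋆smooth]** $\mathcal Y=[0,1]^d$, $\beta>0$, $p\ge1$, and $0=\tau_0<\tau_1<\dots<\tau_p$ are integers. The function $g$ depends only on $(y_{-\tau_0},\dots,y_{-\tau_p})$, and satisfies $g\ge1/B$ and $\|g\|_{C^\beta}\le B$.

Here $\|\cdot\|_{C^\beta}$ is the maximum of the supremum norms of the derivatives of order at most $\lceil\beta\rceil-1$ and of the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of highest order. Chains of order $p$ correspond to $\tau_i=i$.

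Assumption [A⋆memory] is the forgetting assumption of Lehéricy (2018), for a finite alphabet and positive conditional probabilities. By his Lemma 1, it covers the finite-valued outputs of HMMs on compact state spaces whose transition density is bounded above and below.

We denote by $\mathcal C$ the class of all $\mathbb P^*$ that satisfy the chosen assumption with given parameters. Two exponents are attached to it:
$$
\alpha=\bar\alpha=\frac{\log(1/\rho)}{\log L}\quad\text{under [A⋆memory]},
$$
$$
\alpha=\frac{\beta}{d(p+1)},\qquad\bar\alpha=\frac{\beta}{2d(\lfloor p/2\rfloor+1)}\quad\text{under [A⋆smooth]}.
$$
Thus $\bar\alpha=\alpha$ except when $p$ is even, in which case $\bar\alpha=\beta/(d(p+2))$.

Positive constants $c,C,n_0$ depend only on the parameters of $\mathcal C$ and on the penalty constant $\kappa$ below. They may change from line to line. We write $a\asymp b$ when $ca\le b\le Ca$.

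### 2.3 Kullback–Leibler criteria

For a probability $P$ on $\mathcal Y^n$ and for an HMM $\theta$, let
$$
\mathbf K_n(P)=\frac1nKL(\mathbb P^*_{Y_1^n}\,\|\,P),\qquad\mathbf K(\theta)=\liminf_{n\to\infty}\mathbf K_n(\theta),
$$
where $\mathbf K_n(\theta)$ refers to the law of $Y_1^n$ under $\theta$. On the models defined next, the two criteria differ by at most $C\log n/n$ (Lemma 12).

We state minimax results for $\mathbf K_n$. The criterion $\mathbf K$ is unsuitable for lower bounds over unrestricted estimators, because a mixture over a fine finite net of $\mathcal C$ makes it small without using any data.

### 2.4 The model selection estimators

For $K\le n$ and $K\le E\le K^2$, let $S_{K,E,n}$ be the set of HMMs with $K$ states, uniform initial distribution, and
$$
\mathbf Q(x,x')=\Big(1-\frac1n\Big)\mathbf Q^\circ(x,x')+\frac1{nK},\qquad\gamma_x=\Big(1-\frac1n\Big)\gamma^\circ_x+\frac1n. \tag{1}
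$$
Here $\mathbf Q^\circ$ is any transition matrix with at most $E$ nonzero entries. The densities $\gamma_x^\circ$ are arbitrary if $\mathcal Y=[L]$, and Gaussian of size at most $n^2$ if $\mathcal Y=[0,1]^d$. These models are compact. Consider the criterion
$$
\frac1n\log p_\theta(Y_1^n)-\kappa\frac{E\log n}{n},\qquad\theta\in S_{K,E,n}.
$$
The estimator $\hat\theta^{\rm sparse}$ is a measurable maximizer over all $K$, $E$ and $\theta$. The estimator $\hat\theta^{\rm full}$ is a measurable maximizer under the restriction $E=K^2$. Its penalty is of the order of the dimension times $\log n/n$, as in BIC.

## 3 Main results

### 3.1 Optimal approximation rates

**Theorem 1.** *Assume [A⋆memory] or [A⋆smooth]. For all $K\ge2$,*
$$
c\,\frac{K^{-4\bar\alpha}}{\log K}\le\sup_{\mathbb P^*\in\mathcal C}\ \inf_{\theta\text{ with at most }K\text{ states}}\mathbf K(\theta)\le CK^{-4\bar\alpha}(\log K)^C .
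$$
*The infimum is over arbitrary emission densities. Under [A⋆smooth], the upper bound is reached with Gaussian emissions, and the lower bound holds without the logarithm.*

The upper bound is proved in Section 5 and the lower bound in Appendix A.2.

Under [A⋆memory], a Markov chain of order $k$ is an HMM with $K=L^k$ states, and the best such chain has worst-case error of order $K^{-2\alpha}$ (Appendix A.1). Hiding the state therefore replaces the number of states by its square root. Under [A⋆smooth], chains of orders $2q$ and $2q+1$ need the same number of states, up to logarithms.

The upper bound extends to any process obtained by passing a member of $\mathcal C$ through a memoryless channel. It suffices to compose the emissions with the channel and use the data processing inequality. This covers continuous state space HMMs whose hidden chain satisfies [A⋆smooth], with no regularity assumption on the emissions.

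Our approximating models have very uneven transition matrices. This cannot be avoided in general.

**Proposition 2.** *Assume [A⋆memory] with $L=2$ and $\alpha<1/4$. For every $\Gamma\ge2$ there is $\mathbb P^*\in\mathcal C$ with the following property. Every HMM, with any number of states, such that $\mathbf Q(x,x'')\le\Gamma\,\mathbf Q(x',x'')$ for all $x,x',x''$ satisfies*
$$
\mathbf K(\theta)\ge c\,\Gamma^{-8\alpha/(1-4\alpha)}/\log\Gamma .
$$

The proof is in Appendix A.3. Assumption [Aergodic] of Lehéricy (2018) imposes this condition with $\Gamma$ of order $(\log n)^2$. Any estimator that obeys it thus converges at best logarithmically on these classes. This is why we use the larger models (1).

### 3.2 Minimax adaptive estimation

**Theorem 3.** *There is $\kappa_0$, depending only on $\mathcal Y$, such that the following holds for $\kappa\ge\kappa_0$. Under [A⋆memory] or [A⋆smooth], for all $n\ge n_0$,*
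$$
c\,n^{-\frac{2\alpha}{2\alpha+1}}\le\inf_{\hat P}\sup_{\mathbb P^*\in\mathcal C}\mathbb E^*\mathbf K_n(\hat P)\le\sup_{\mathbb P^*\in\mathcal C}\mathbb E^*\mathbf K_n(\hat\theta^{\rm sparse})\le Cn^{-\frac{2\alpha}{2\alpha+1}}(\log n)^C .
$$
*The infimum is over all estimators, based on $Y_1^n$, of a probability on $\mathcal Y^n$.*

The estimator uses no knowledge of $\rho$, $B$, $\beta$, $p$ or the lags.

**Theorem 4.** *Under the same conditions,*
$$
c\,n^{-\frac{2\bar\alpha}{2\bar\alpha+1}}\le\sup_{\mathbb P^*\in\mathcal C}\mathbb E^*\mathbf K_n(\hat\theta^{\rm full})\le Cn^{-\frac{2\bar\alpha}{2\bar\alpha+1}}(\log n)^C .
$$

The first inequality of Theorem 3 is proved in Appendix A.4, and the rest of both theorems in Appendix B.

As an example, consider second-order chains on $[0,1]$ with a Lipschitz transition density. Penalizing transitions gives the optimal rate $n^{-2/5}$, whereas penalizing the dimension gives $n^{-1/3}$. For even $p$, the optimal approximation uses far fewer than $K^2$ transitions, so a penalty of order $K^2$ selects too few states.

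## 4 Perspectives

We have not optimized the logarithmic factors, and we do not know which of them are necessary.

Our results concern the global maximizer of the penalized likelihood, and say nothing about the cost of computing it. It would be useful to know whether the EM algorithm finds hidden states that encode future observations, as ours do.

The lower bound on $g$ and the compactness of $\mathcal Y$ are used both in the positive expansions and in the concentration step. Unbounded autoregressions would require weighted versions of each. Hidden Markov fields are another natural target, since the pruning argument below uses little more than locality and a correlation inequality.

## 5 Proof of the upper bound in Theorem 1

### 5.1 Overview of the proof

We prove a more precise statement, which also counts transitions.

**Proposition 5.** *Let $\mathbb P^*\in\mathcal C$, $\varepsilon\in(0,c]$ and $l=\log(1/\varepsilon)$. There is an HMM $\theta$ with uniform initial distribution, $K$ states and $E$ nonzero transition probabilities such that*
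$$
\mathbf K(\theta)\le C\varepsilon^2l^C,\qquad K\le C\varepsilon^{-1/(2\bar\alpha)}l^C,\qquad E\le C\varepsilon^{-1/\alpha}l^C .
$$
*Under [A⋆smooth], its emissions are Gaussian of size at most $C\varepsilon^{-2/\beta}l$.*

For large $K$, the upper bound of Theorem 1 follows by taking $\varepsilon=(K/(\log K)^{C'})^{-2\bar\alpha}$ with $C'$ large. For bounded $K$, use the one-state model with uniform emission.

The proof relies on three lemmas. The first collects standard properties of $\mathbb P^*$. For a past $z=y_{-\infty}^0$, let $p_z(y_1^n)=\prod_{t=1}^ng(zy_1^t)$, and let $\mathbb E_z$ be the corresponding expectation.

**Lemma 6.** *For all $n$ and all pasts $z,z'$:*

*(a) $p_z\le Cp_{z'}$. Hence $p^*(y_1^n)$ is within a factor $C$ of $p_z(y_1^n)$, and of the conditional density of $n$ consecutive observations given any earlier ones.*

*(b) If $f:\mathcal Y^n\to\mathbb R$ has differences bounded by $\eta$, then*
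$$
|\mathbb E_zf-\mathbb E_{z'}f|\le C\eta,\qquad\log\mathbb E^*e^{f-\mathbb E^*f}\le Cn\eta^2 .
$$

The second lemma allows us to ignore normalization. A *weighted graph* consists of a finite set $\mathcal X$ of states, a nonnegative matrix $T$ on $\mathcal X$, and bounded functions $e_x\ge0$ on $\mathcal Y$ with positive integrals. Its *cyclic weight* is
$$
f_n(y_1^n)=\sum_{x_1^n}\prod_{s=1}^ne_{x_s}(y_s)\,T(x_s,x_{s+1}),\qquad x_{n+1}=x_1 . \tag{2}
$$
Extend $y_1^n$ periodically to $\mathbb Z$, and set $G_n(y_1^n)=\prod_{t=1}^ng(y_{-\infty}^t)$. By Lemma 6(a), $G_n\asymp p^*$.

**Lemma 7 (normalization).** *Suppose that, for all large $n$, $f_n>0$ and $\log(f_n/G_n)$ has differences bounded by $\eta>0$. Then there is an HMM $\theta$ on $\mathcal X$ with $\mathbf K(\theta)\le C\eta^2$. Its initial distribution is uniform, its emissions are proportional to the $e_x$, and it has at most $|\mathcal X|$ more nonzero transitions than $T$.*

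The third lemma produces suitable functions $f_n$. Let $m\ge1$, and let $g_0,\dots,g_R$ be nonnegative functions of $y_{-m}^0$ with positive sum $\tilde g$. Given a sequence $y$, draw independent *levels* $\ell_t$ with
$$
\Pr(\ell_t=k)=g_k(y_{t-m}^t)/\tilde g(y_{t-m}^t).
$$
Let $\mathcal A\subset\{0,\dots,R\}^{m+2}$ be a decreasing set, that is, one which is closed under lowering coordinates. With indices modulo $n$, define
$$
f_n(y_1^n)=\sum_{\ell_1^n}\prod_{s=1}^n\mathbf 1\{\ell_s^{s+m+1}\in\mathcal A\}\,g_{\ell_s}(y_{s-m}^s). \tag{3}
$$

**Lemma 8 (pruning).** *Let $0<\delta\le1/(4m+4)$. Assume that:*

- *$|\log(\tilde g/g)|\le\delta$;*
- *$\Pr(\ell_s^{s+m+1}\notin\mathcal A)\le\delta$ for all $y$ and $s$;*
- *$\rho^m\le\delta$ under [A⋆memory], and $m=\tau_p$ under [A⋆smooth].*

*Then for $n>2m+2$ the function (3) is positive, and $\log(f_n/G_n)$ has differences bounded by $Cm\delta$.*

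It then remains to choose the $g_k$ and $\mathcal A$ so that (3) is the cyclic weight of a small graph. This is done in Sections 5.3 and 5.4.

### 5.2 Proofs of the three lemmas

**Proof of Lemma 6.** (a) Under [A⋆memory], the ratio of the $t$-th factors of $p_z$ and $p_{z'}$ is at most $1+B^2\rho^t$. Under [A⋆smooth], only the first $\tau_p$ factors differ, each by a ratio at most $B^2$. The other densities in the statement are averages of the $p_z$.

(b) We use the coupling of Bressaud et al. (1999), and deduce concentration as in Chazottes et al. (2007). Generate the two futures by maximal coupling at each step. If the two histories share their last $k$ symbols, the next symbols disagree with probability at most $a_k$, where
$$
a_k=\min(1-1/B,B\rho^k)\quad\text{or}\quad a_k=(1-1/B)\mathbf 1\{k<\tau_p\},
$$
according to the assumption. At time $0$ and after each disagreement, the conditional probability of never disagreeing again is at least $\prod_{k\ge0}(1-a_k)\ge c$. The expected number of disagreements is therefore at most $C$, which gives the first bound.

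The same coupling bounds by $C\eta$ the increments of the martingale $\mathbb E^*[f\mid Y_{-\infty}^i]$, $0\le i\le n$, and the distance from its initial value to $\mathbb E^*f$. The Azuma–Hoeffding lemma gives the second bound. ∎

**Proof of Lemma 7.** Rescaling the rows of $T$, we may assume $\int e_x\,d\lambda=1$. Then $\int f_n=\operatorname{tr}T^n>0$, so the spectral radius $\Lambda$ of $T$ is positive. The series $\sum_nz^n\operatorname{tr}T^n$ has a pole at the inverse of each nonzero eigenvalue, and no other. Hence
$$
\log\Lambda=\limsup_n\frac1n\log\operatorname{tr}T^n .
$$
Put $\Lambda'=\Lambda e^{\eta^2}$ and $h=\sum_{j\ge0}(T/\Lambda')^j\mathbf 1$. Then $h\ge1$ and $Th=\Lambda'(h-\mathbf 1)$. For a fixed state $x_0$,
$$
\mathbf Q(x,x')=\frac{T(x,x')h(x')}{\Lambda'h(x)}+\frac{\mathbf 1\{x'=x_0\}}{h(x)}
$$
is therefore a transition matrix. Let $\theta$ be the resulting HMM. The factors $h$ telescope along paths, so $p_\theta(y_1^n)\ge c'\Lambda'^{-n}f_n(y_1^n)$, where $c'>0$ does not depend on $n$.

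Write $H_n=\log(f_n/G_n)$. Since $G_n\asymp p^*$, we have, as $n\to\infty$,
$$
n\mathbf K_n(\theta)\le n\log\Lambda'-\mathbb E^*H_n+O(1).
$$
On the other hand, Lemma 6(b) gives
$$
\log\operatorname{tr}T^n=\log\int G_ne^{H_n}\le C+\log\mathbb E^*e^{H_n}\le C+\mathbb E^*H_n+Cn\eta^2 .
$$
When we add the two inequalities, the first-order term $\mathbb E^*H_n$ cancels:
$$
\mathbf K_n(\theta)\le\log\Lambda'-\frac1n\log\operatorname{tr}T^n+C\eta^2+O(1/n).
$$
Taking the lower limit concludes the proof. ∎

**Proof of Lemma 8.** Draw independent levels on $\mathbb Z/n\mathbb Z$. Let $A_s=\{\ell_s^{s+m+1}\in\mathcal A\}$ and $W(y)=\Pr(\bigcap_sA_s)$. Then
$$
\log\frac{f_n}{G_n}=\sum_{t=1}^n\log\frac{\tilde g}{g}(y_{-\infty}^t)+\log W(y).
$$
Harris's inequality (1960) states that decreasing events of independent real random variables are positively correlated. In particular $W\ge(1-\delta)^n>0$.

Change $y_i$, and consider the term of the sum with $t-i\equiv r$ modulo $n$, where $0\le r<n$. If $r\le m$, it changes by at most $2\delta$. If $r>m$, it changes by at most $B^2\rho^r$ under [A⋆memory], and not at all under [A⋆smooth]. The sum thus changes by at most $Cm\delta$.

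Only the laws of $\ell_i,\dots,\ell_{i+m}$ depend on $y_i$. These levels occur in $2m+2$ of the events $A_s$. Let $W'$ be the probability of the intersection of the other events. It does not depend on $y_i$, and Harris's inequality gives
$$
\big(1-(2m+2)\delta\big)W'\le W\le W' .
$$
So $\log W$ changes by at most $(4m+4)\delta$. ∎

### 5.3 Proof of Proposition 5 under [A⋆memory]

Let $R$ be the smallest integer with $\rho^{2R}\le\varepsilon$, and let $m=2R$.

**Decomposition.** Put $\underline g_0=1/B$. For $k\ge1$, let $\underline g_k(y_{-2k+1}^0)$ be the infimum of $g$ over all earlier symbols. These functions increase with $k$, and $0\le g-\underline g_k\le B\rho^{2k}$. Take $g_0=\underline g_0$ and $g_k=\underline g_k-\underline g_{k-1}$ for $1\le k\le R$. With $C_1=B^2/\rho^2$,
$$
|\log(\tilde g/g)|\le B^2\rho^{2R},\qquad\Pr(\ell_t=k)\le C_1\rho^{2k}.
$$

**Patterns.** The factor $g_{\ell_t}$ at time $t$ reads the interval $(t-2\ell_t,t]$. This interval has two *halves*, $(t-2\ell_t,t-\ell_t]$ and $(t-\ell_t,t]$.

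A *pattern* is a set of pairs $(a,k)$, with $1\le k\le R$ and $0\le a<2k$, whose first coordinates are distinct. The pattern at time $s$ lists the factors that read $y_s$:
$$
\Pi_s=\{(t-s,\ell_t):\ t-2\ell_t<s\le t\}.
$$
Let $\operatorname{top}(\Pi)$ be the sum of the two largest levels $k$ in $\Pi$, or of all its levels if there are fewer than two. Let $\operatorname{rest}(\Pi)$ be the sum of the other levels, and set
$$
\operatorname{load}(\Pi)=\operatorname{top}(\Pi)+\tfrac12\operatorname{rest}(\Pi).
$$
The load is the average of $\operatorname{top}(\Pi)$ and the sum of all levels. Hence $\operatorname{load}(\Pi_s)$ is a nondecreasing function of $\ell_s^{s+m+1}$. We define the decreasing set $\mathcal A$ by the condition $\operatorname{load}(\Pi_s)\le R$.

There are $R(R+1)$ possible pairs. Choosing first the top pairs and then the others gives, for fixed $z\in(0,1)$,
$$
\sum_\Pi C_1^{|\Pi|}z^{\operatorname{rest}(\Pi)}\le C_1^2\big(1+R(R+1)\big)^2\prod_{k\ge1}(1+C_1z^k)^{2k}\le C(z)R^4 . \tag{4}
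$$
By independence,
$$
\Pr(\Pi_s=\Pi)\le\prod_{(a,k)\in\Pi}C_1\rho^{2k}=C_1^{|\Pi|}\rho^{2\operatorname{load}(\Pi)}\rho^{\operatorname{rest}(\Pi)} .
$$
Applying (4) with $z=\rho$ yields $\Pr(\operatorname{load}(\Pi_s)>R)\le CR^4\rho^{2R}$. For small $\varepsilon$, Lemma 8 therefore applies with $\delta=CR^4\rho^{2R}$.

**States.** For each $(a,k)\in\Pi$, exactly one of $(a-2k,a-k]$ and $(a-k,a]$ contains $0$. Let $U(\Pi)$ be the union of these halves and of $\{0\}$. A union of intervals with a common point is covered by two of them, so $|U(\Pi)|\le1+\operatorname{top}(\Pi)$.

A state is a pair $(\Pi,v)$ with $\operatorname{load}(\Pi)\le R$ and $v\in\mathcal Y^{U(\Pi)}$. Its emission function is $y\mapsto\mathbf 1\{y=v_0\}$. By (4) with $z=L^{-1/2}$, the number of states is at most
$$
\sum_{\operatorname{load}(\Pi)\le R}L^{1+\operatorname{top}(\Pi)}\le L^{R+1}\sum_\Pi L^{-\operatorname{rest}(\Pi)/2}\le CR^4L^R .
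$$

**Transitions.** A transition from $(\Pi,v)$ to $(\Pi',v')$ is allowed when
$$
\{(a-1,k):(a,k)\in\Pi,\ a\ge1\}=\{(a,k)\in\Pi':a\le2k-2\} \tag{5}
$$
and $v_i=v'_{i-1}$ wherever both sides are defined. If $(k,k)\in\Pi$, then $(-k,0]\subset U(\Pi)$ and $[0,k-1]\subset U(\Pi')$. We can thus give an allowed transition the weight
$$
\prod_{k:\,(k,k)\in\Pi}g_k(v_{-k+1},\dots,v_0,v'_0,\dots,v'_{k-1}),
$$
multiplied by the constant $g_0$ if $\Pi$ contains no pair with $a=0$. All other transitions have weight zero.

**The cyclic weight equals (3).** Consider a periodic path of allowed transitions that emits $y$. Set $\ell_t=k$ if the pattern at time $t$ contains $(0,k)$, and $\ell_t=0$ if it contains no such pair. By (5), each pair propagates forward until $a=0$ and backward until $a=2k-1$. The patterns of the path are therefore exactly the $\Pi_s$ defined by $\ell$.

Suppose that the state at time $s$ records a letter for another time $s'$. Then $s$ and $s'$ lie in a common half, which is recorded at every time between them. The letter is passed on unchanged, so it equals $y_{s'}$. The path is thus determined by $\ell$ and $y$. Conversely, each periodic $\ell$ with all loads at most $R$ defines such a path.

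Finally, the factor $g_{\ell_t}$ is collected exactly once, on the transition leaving time $t-\ell_t$. Hence (2) and (3) coincide.

Lemmas 7 and 8 now give an HMM with $\mathbf K(\theta)\le CR^{10}\rho^{4R}$ and $K\le CR^4L^R$. Since $L^R\asymp\varepsilon^{-1/(2\alpha)}$ and $E\le K^2$, the proposition follows. ∎

### 5.4 Proof of Proposition 5 under [A⋆smooth]

Let $R$ be the smallest integer with $2^{-\beta R}\le\varepsilon$. View $g$ as a function on $[0,1]^{d'}$, where $d'=d(p+1)$. We need a positive multiscale version of the Gaussian approximation of Kruijer et al. (2010).

**Lemma 9.** *There is a constant $\sigma_0\in(0,1]$ such that the following holds with $\sigma_k=2^{-k}\sigma_0$. For $0\le k\le R$, there are sets $\mathcal M_k\subset[-2R,2R]^d$ with $|\mathcal M_k|\le CR^{2d}2^{kd}$, and functions*
$$
g_k(z)=\sum_{\mu\in\mathcal M_k^{p+1}}c_k(\mu)\,e^{-|z-\mu|^2/\sigma_k^2},\qquad c_k(\mu)\ge0,
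$$
*such that $g_k\le C2^{-\beta k}$ and $|g-\sum_{k\le R}g_k|\le C2^{-\beta R}$ on $[0,1]^{d'}$.*

**Proof.** Extend $g$ to $\mathbb R^{d'}$ with $\|g\|_{C^\beta}\le C$ (Stein, 1970, Chapter VI). The extension is at least $1/(2B)$ on a fixed neighbourhood of the cube. Interpolating with the constant $1$ by a smooth cutoff, we may assume $g\ge1/(2B)$ everywhere.

Let $\Phi_k$ be convolution with $\mathcal N(0,\sigma_k^2I)$, and fix an integer $r>\beta/2$. The Fourier multiplier of $(I-\Phi_k)^r$ vanishes to order $2r$ at the origin, so this operator annihilates polynomials of degree less than $2r$. Taylor's formula gives
$$
\|(I-\Phi_k)^rg\|_\infty\le C\sigma_k^\beta .
$$
We have $\Phi_{k-1}=\Phi_k^4$, and $(1-x^4)^r-(1-x)^r=xP(x)(1-x)^r$ for a polynomial $P$. Telescoping yields
$$
g-(I-\Phi_R)^rg=\sum_{k=0}^R\Phi_kv_k,
$$
where $v_0=\sum_{i=0}^{r-1}(I-\Phi_0)^ig$ and $v_k=P(\Phi_k)(I-\Phi_k)^rg$ for $k\ge1$. For a constant $C_2$ that does not depend on $\sigma_0$,
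$$
\|v_0-g\|_\infty\le C_2\sigma_0^{\min(\beta,1)},\qquad\|v_k\|_\infty\le C_2\sigma_k^\beta\quad(k\ge1).
$$
Add the constant $C_2\sigma_k^\beta$ to each $v_k$ with $k\ge1$, and subtract the sum of these constants from $v_0$. The identity is preserved. If $\sigma_0$ is a small enough constant, we now have $0\le v_k\le C2^{-\beta k}$ for all $k\ge0$.

It remains to discretize. Let $\varphi$ be the density of $\mathcal N(0,\sigma_k^2I/2)$, so that
$$
\Phi_kv_k(z)=\int v_k(z')\int\varphi(z-\mu)\varphi(\mu-z')\,d\mu\,dz' .
$$
As a function of $\mu$, the inner integrand is a multiple of a normal density with covariance $\sigma_k^2I/4$. By Poisson summation, its Riemann sum on the lattice $(\sigma_k/R)\mathbb Z^{d'}$ has relative error at most $Ce^{-R^2}$, uniformly in $z$ and $z'$. Up to this relative error,
$$
\Phi_kv_k(z)=(\sigma_k/R)^{d'}\sum_\mu(\varphi*v_k)(\mu)\,\varphi(z-\mu).
$$
Define $g_k$ by keeping the lattice points in $[-R\sigma_k,1+R\sigma_k]^{d'}$. There are at most $CR^22^k$ of them along each axis. For $z$ in the cube, the omitted terms sum to at most $Ce^{-R^2/2}$. Since $(R+1)e^{-R^2/2}\le C2^{-\beta R}$, the lemma follows. ∎

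Take $m=\tau_p$, and let $\mathcal A$ be the set of $(m+2)$-tuples of levels with sum at most $R$. For large $R$ we have $\tilde g\ge1/(2B)$, so $\Pr(\ell_t=k)\le C2^{-\beta k}$. Each tuple outside $\mathcal A$ then has probability at most $C2^{-\beta R}$. Lemma 8 applies with $\delta=CR^{m+2}2^{-\beta R}$.

Expand each factor of (3) by Lemma 9. Every time $t$ receives a *label* $(k;\mu_0,\dots,\mu_p)$ with $\mu_i\in\mathcal M_k$, which contributes
$$
c_k(\mu)\prod_{i=0}^p\exp\big(-|y_{t-\tau_i}-\mu_i|^2/\sigma_k^2\big).
$$
Put $q=\lfloor p/2\rfloor$. The *late half* of the label is $(k;\mu_0,\dots,\mu_q)$, and its *early half* is $(k;\mu_{q+1},\dots,\mu_p)$. Each half contains at most $q+1$ centres.

**States.** A state is a tuple $\xi=(\xi_0,\dots,\xi_m)$ of halves whose levels sum to at most $R$, where $\xi_a$ is late if $a\le\tau_q$ and early otherwise. At time $s$, the entry $\xi_a$ describes the label of time $s+a$. For each $i$, the entry $\xi_{\tau_i}$ contains a level $k_i$ and a centre with index $i$, which we call $\mu_i$. We set
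$$
e_\xi(y)=\prod_{i=0}^p\exp\big(-|y-\mu_i|^2/\sigma_{k_i}^2\big).
$$
This is proportional to a Gaussian density of size at most $CR4^R$.

**Transitions.** A transition from $\xi$ to $\xi'$ is allowed when:

- $\xi'_{a-1}=\xi_a$ for all $a\in[m]$ other than $\tau_q+1$;
- the early half $\xi_{\tau_q+1}$ and the late half $\xi'_{\tau_q}$ have the same level;
- the levels of $\xi_0,\dots,\xi_m,\xi'_m$ sum to at most $R$.

The two halves in the second condition form a label $(k;\mu)$, and the transition has weight $c_k(\mu)$.

Periodic paths of allowed transitions correspond bijectively to periodic sequences of labels whose levels satisfy the constraints in (3). Each coefficient is collected on one transition, and each Gaussian factor in one emission. So (2) and (3) coincide.

There are at most $(R+1)^{m+2}$ tuples of levels, and a transition is determined by $m+2$ labels of total level at most $R$. The graph therefore has at most $CR^C2^{Rd(q+1)}$ states and $CR^C2^{Rd(p+1)}$ transitions. Since $2^{-\beta R}\asymp\varepsilon$, Lemmas 7 and 8 complete the proof. ∎

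## Appendix A. Proofs of the lower bounds

### A.1 The test processes

We use families $(\psi_j)_{j\in J}$ of functions on $\mathcal Y^w$, with $M=|J|$ elements, and an amplitude $\varepsilon$.

**Under [A⋆memory].** For an integer $q\ge1$, let $w=2q+3$, $J=\mathcal Y^{2q+1}$ and $\varepsilon=c_1\rho^w$. With $\chi=\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}$, set
$$
\psi_j(y_1^w)=\chi(y_1)\,\mathbf 1\{y_2^{w-1}=j\}\,\chi(y_w).
$$

**Under [A⋆smooth].** For an integer $N\ge1$, let $w=\tau_p+1$, $J=(\{0,\dots,N-1\}^d)^{p+1}$ and $\varepsilon=c_1N^{-\beta}$. Fix a nonzero smooth function $\chi$ supported in $(0,1)^d$, with $|\chi|\le1$ and $\int\chi=0$. Set
$$
\psi_j(y_1^w)=\prod_{i=0}^p\chi(Ny_{w-\tau_i}-j_i).
$$

In both cases $\varepsilon\asymp M^{-\alpha}$. The $\psi_j$ have disjoint supports and are bounded by $1$. They satisfy $\int\psi_j^2=c_0/M$ for a constant $c_0\in(0,1]$, and they integrate to zero in $y_1$ and in $y_w$.

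For $\omega\in\{-1,1\}^J$, put
$$
g_\omega=1+\varepsilon\sum_j\omega_j\psi_j,
$$
viewed as the conditional density of $y_w$ given $y_1^{w-1}$. It preserves the uniform law on $\mathcal Y^{w-1}$. It thus defines a stationary process $\mathbb P_\omega$ under which $Y_1^w$ has density $g_\omega$. We fix $c_1$ small enough that, for all $q$ or $N$, we have $w\varepsilon\le1/2$ and $\mathbb P_\omega\in\mathcal C$.

Split the window at the site $i_*=q+2$ in the first case. In the second case, split it at $i_*=w-\tau_q$, with $q=\lfloor p/2\rfloor$. Then $J=J^-\times J^0\times J^+$ and
$$
\psi_j(y_1^w)=\psi^-_{j^-}(y_1^{i_*-1})\,\psi^0_{j^0}(y_{i_*})\,\psi^+_{j^+}(y_{i_*+1}^w),
$$
where an empty factor equals $1$. Let $M'$ be the largest of the three cardinalities. It equals $L^q$ or $N^{d(p-q)}$, so in both cases
$$
M/M'\asymp\varepsilon^{-1/(2\bar\alpha)}. \tag{6}
$$

These processes also justify the comparison with Markov chains in Section 3.1. Under [A⋆memory], take the smallest admissible $w\ge k+2$. Any $k+1$ consecutive observations are then uniform, so every chain of order $k$ has error at least $\int g_\omega\log g_\omega\ge c\rho^{2k}$. Conversely, for any member of $\mathcal C$, freezing the remote past in $g$ gives a chain of order $k$ with error at most $C\rho^{2k}$.

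### A.2 The lower bound in Theorem 1

Let $p_{\theta,\mu}$ be the density of $Y_1^w$ under $\theta$ when the initial distribution is replaced by $\mu$.

**Lemma 10.** *If $\mathbb P^*=\mathbb P_\omega$, every HMM satisfies $\mathbf K(\theta)\ge\frac1{2w}\inf_\mu\|g_\omega-p_{\theta,\mu}\|_1^2$.*

**Proof.** We may assume that all the $\mathbf K_n(\theta)$ are finite. Apply the chain rule to consecutive blocks of length $w$. Given the earlier observations, a block has density $p_{\theta,\mu}$ under $\theta$, for a random $\mu$. The divergence is jointly convex and $p_{\theta,\mu}$ is linear in $\mu$. Each block thus contributes at least $KL(g_\omega\|p_{\theta,\mathbb E^*\mu})$. Pinsker's inequality concludes the proof. ∎

**Lemma 11.** *For each $K\ge2$ there is a test process $\mathbb P_\omega$, with $\varepsilon\asymp K^{-2\bar\alpha}$, for which every HMM with at most $K$ states satisfies $\mathbf K(\theta)\ge c\varepsilon^2/w$.*

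**Proof.** Conditioning on $X_{i_*}$ gives
$$
\int\psi_jp_{\theta,\mu}=\sum_{x=1}^Ka(x,j^-)\,a'(x,j^0)\,a''(x,j^+)
$$
for some real arrays $a,a',a''$. These are $M$ cubic polynomials in $V=3KM'$ variables, some of which may be unused.

We use the theorem of Warren (1968), in the form that allows zero signs (Alon, 1995): $M$ real polynomials of degree at most $3$ in $V\le M$ variables take at most $(24eM/V)^V$ sign vectors in $\{-1,0,1\}^M$. This number is at most $e^{M/16}$ when $V/M$ is below a small absolute constant. Choose the smallest family for which $V/M$ is below that constant. By (6), $\varepsilon\asymp K^{-2\bar\alpha}$.

By Hoeffding's inequality, a uniform $\omega$ differs from a given sign vector in fewer than $M/4$ places with probability at most $e^{-M/8}$. Hence some $\omega$ differs from every attainable sign vector in at least $M/4$ places.

We have $\int\psi_jg_\omega=c_0\varepsilon\omega_j/M$. Since the $\psi_j$ are bounded by $1$ and have disjoint supports, it follows that for all $\theta$ and $\mu$,
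$$
\|g_\omega-p_{\theta,\mu}\|_1\ge\sum_j\Big|\int\psi_j(g_\omega-p_{\theta,\mu})\Big|\ge\frac{c_0\varepsilon}4 .
$$
Lemma 10 gives the result. ∎

The window $w$ is of order $\log K$ under [A⋆memory] and is constant under [A⋆smooth]. This proves the lower bound in Theorem 1.

### A.3 Proof of Proposition 2

Identify the alphabet with $\{0,1\}$, and take $\omega_j=(-1)^{\langle j^-,j^+\rangle}$. Then $\Psi=\sum_j\omega_j\psi_j$ is a $\pm1$-valued function of $U=Y_1^{i_*-1}$ and $V=Y_{i_*+1}^w$. Orthogonality of the Hadamard matrix gives, for all functions $a$ and $b$,
$$
\Big|\int\Psi(u,v)a(u)b(v)\Big|\le2^{-q/2}\|a\|_2\|b\|_2 . \tag{7}
$$

Fix $\mu$ and put $\eta=\|g_\omega-p_{\theta,\mu}\|_1$. Under $p_{\theta,\mu}$, the marginal densities $p_U$ and $p_V$ are within $\eta$ of $1$ in $L^1$. Each of the events $\{p_U(U)>2\}$ and $\{p_V(V)>2\}$ thus has probability at most $2\eta$.

Given $X_{i_*}=x$, the vectors $U$ and $V$ are independent, with densities $a_x$ and $b_x$. Both $\Pr(X_{i_*}=x\mid U)$ and $\Pr(X_{i_*}=x)$ are averages of the column $\mathbf Q(\cdot,x)$, so $a_x\le\Gamma p_U$. Comparing the rows of $\mathbf Q$ gives $b_x\le\Gamma p_V$.

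The densities $a_x$ and $b_x$, restricted to $\{p_U\le2\}$ and $\{p_V\le2\}$, therefore have squared $L^2$ norms at most $2\Gamma$. Applying (7) and averaging over $x$, we obtain
$$
\varepsilon=\int\Psi g_\omega\le\eta+\int\Psi p_{\theta,\mu}\le5\eta+2\Gamma2^{-q/2}.
$$
Since $\varepsilon\asymp2^{-2\alpha q}$ and $\alpha<1/4$, there is a smallest $q$ with $\varepsilon\ge4\Gamma2^{-q/2}$. For this $q$ we have $\varepsilon\asymp\Gamma^{-4\alpha/(1-4\alpha)}$, $w\le C\log\Gamma$ and $\eta\ge\varepsilon/10$. Lemma 10 completes the proof. ∎

### A.4 The minimax lower bound in Theorem 3

We use Assouad's method. Take the smallest family with $M\ge32n\varepsilon^2$. Then $\varepsilon^2\asymp n^{-2\alpha/(2\alpha+1)}$ and $w\le C\log n$.

Let $\tilde Y$ be an independent copy of $Y$, and fix $t\in[w,n]$. Put
$$
Z=(Y_1^n,\tilde Y_1^{t-w}),\qquad V=\tilde Y_{t-w+1}^{t-1}.
$$
Let $\hat\nu(\cdot\mid Z,V)$ be the conditional law, under $\hat P$, of the $t$-th observation given that the earlier ones equal $\tilde Y_1^{t-1}$. Define
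$$
\hat\omega_j(Z)=\frac M{c_0\varepsilon}\iint\psi_j(v,y)\,\hat\nu(dy\mid Z,v)\,\lambda^{\otimes(w-1)}(dv).
$$
The conditional density of $V$ given $Z$ is at least $(1-\varepsilon)^w\ge1/2$. Therefore
$$
\frac{c_0\varepsilon}M\sum_j|\hat\omega_j-\omega_j|\le2\,\mathbb E_\omega\big[\|\hat\nu(\cdot\mid Z,V)-g_\omega(V,\cdot)\|_1\ \big|\ Z\big]. \tag{8}
$$

If $\omega$ and $\omega'$ differ in one coordinate, the divergence between the corresponding laws of $Z$ is at most
$$
2n\int\frac{(g_\omega-g_{\omega'})^2}{g_{\omega'}}\le\frac{16n\varepsilon^2}M\le\frac12 .
$$
Their total variation distance is then at most $1/2$. Consequently, the average over $\omega$ of $\mathbb E_\omega|\hat\omega_j-\omega_j|$ is at least $1/2$.

By (8) and the inequalities of Pinsker and Jensen, the $t$-th term in the chain rule for $n\mathbb E_\omega\mathbf K_n(\hat P)$ is at least $c_0^2\varepsilon^2/32$ on average over $\omega$. Summing over $t\in[w,n]$ proves the bound. ∎

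## Appendix B. Control of the maximum likelihood estimators

We follow the approach of Barron and Cover (1991), which controls the Hellinger affinity between the laws of the whole sample. The first task is to convert this affinity into $\mathbf K_n$.

### B.1 From the affinity to the Kullback–Leibler divergence

Fix $n\ge3$ and $\theta\in S_{K,E,n}$. For an interval $I$, let $F_I=\log(p^*(Y_I)/p_\theta(Y_I))$, where the HMM is started at the left end of $I$. Set $F_\emptyset=0$. Write $F_m=F_{[1,m]}$ and $D_m=\mathbb E^*F_m=m\mathbf K_m(\theta)$. The sequence $(D_m)$ is nondecreasing.

**Lemma 12.** *There is $A=C\log n\ge1$ such that, for all $t$ and all adjacent intervals $I,I'$,*
$$
|F_{\{t\}}|\le A,\qquad|F_{I\cup I'}-F_I-F_{I'}|\le A .
$$
*Consequently, $F_I$ has differences bounded by $6A$, and $|\mathbf K_m(\theta)-\mathbf K(\theta)|\le A/m$ for all $m$.*

**Proof.** The logarithm of a Gaussian density of size at most $n^2$ is $3n^2$-Lipschitz in each coordinate, so the density is at most $Cn^{2d}$. In both settings the emissions therefore lie between $1/n$ and $n^C$. This gives the first bound.

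By (1), the conditional probability of a state given earlier observations is within a factor $n$ of $1/K$. Together with Lemma 6(a), this gives the second bound.

Cutting $I$ on both sides of a coordinate bounds the differences. The last claim follows by iterating $|D_{a+b}-D_a-D_b|\le A$. ∎

**Lemma 13.** *The affinity $\operatorname{Aff}(\theta)=\mathbb E^*e^{-F_n/2}$ satisfies*
$$
-\log\operatorname{Aff}(\theta)\ge c\,\frac{n\mathbf K_n(\theta)}{\log n}-C .
$$

**Proof.** Let $\Delta=C_3A$, where $C_3\ge4$ is a large constant. If $D_n<\Delta$, the claim follows from $\operatorname{Aff}(\theta)\le1$. Otherwise, let $m\le n$ be the first index with $D_m\ge\Delta$. Then $D_m\le\Delta+2A\le2\Delta$.

*Step 1: a second moment bound.* We use a stopping argument in the style of Hoffmann-Jørgensen (1974). The sequence $e^{-F_j}$ is a martingale with mean one. So $\mathbb P^*(F_j\le-u)\le e^{-u}$, and $\mathbb E^*F_j^+\le D_j+1\le3\Delta$ for $j\le m$.

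For $u\ge1$, let $\zeta$ be the first $j$ with $F_j\ge u$. On $\{\zeta\le m\}$, Lemma 12 gives $F_m\le u+3A+F_{(\zeta,m]}$. By Lemma 6(a),
$$
\mathbb E^*(F_m-u-3A)^+\le C\Delta\,\mathbb P^*(\zeta\le m).
$$
On the same event, the martingale property shows that $F_m\le F_\zeta-1$ has conditional probability at most $1/e$. Thus $\mathbb P^*(\zeta\le m)\le2\mathbb P^*(F_m>u-1)$. Integrating over $u\ge1$ gives
$$
\mathbb E^*\big((F_m-1-3A)^+\big)^2\le C\Delta\,\mathbb E^*F_m^+\le C\Delta^2 .
$$
It follows that $\mathbb E^*F_m^2\le C\Delta^2$.

*Step 2: one block.* Let $I$ have length $m$, and let $\mathcal F$ be generated by the observations before $I$. For $C_3$ large, Lemma 6(b) gives
$$
\mathbb E^*[F_I\mid\mathcal F]\ge\Delta-CA\ge7\Delta/8 .
$$
Lemma 6(a) and Step 1 give $\mathbb E^*[F_I^2+2e^{-F_I}\mid\mathcal F]\le C_4\Delta^2$ for a constant $C_4\ge1$. For $0<s\le1/2$ and real $x$, Taylor's formula yields
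$$
e^{-sx}\le1-sx+s^2(x^2+2e^{-x}).
$$
With $s=1/(8C_4\Delta)$, we obtain $\mathbb E^*[e^{-sF_I}\mid\mathcal F]\le e^{-3s\Delta/4}$.

*Step 3: all blocks.* Cut $[1,n]$ into an initial interval $I_0$ of length less than $m$, followed by $N\ge1$ blocks of length $m$. Each cut costs at most $A\le\Delta/4$, and $\mathbb E^*e^{-sF_{I_0}}\le1$ by Jensen's inequality. Hence
$$
\mathbb E^*e^{-sF_n}\le e^{-sN\Delta/2}\le e^{-sD_n/10},
$$
where we used $D_n\le2(N+1)\Delta+NA\le5N\Delta$.

The function $u\mapsto\log\mathbb E^*e^{-uF_n}$ is convex and vanishes at $u=1$. Its value at $1/2$ is therefore at most $-sD_n/20$. Since $s\ge c/\log n$, the lemma follows. ∎

### B.2 Risk bound

**Lemma 14.** *There is $\kappa_0$, depending only on $\mathcal Y$, such that the following holds for $\kappa\ge\kappa_0$. Let $\hat\theta$ be either estimator, and let $\hat E$ be the selected value of $E$. Then*
$$
\mathbb E^*\Big[\frac{\mathbf K_n(\hat\theta)}{\log n}+\frac{\hat E\log n}n\Big]\le C\inf\Big\{\mathbf K_n(\theta)+\frac{E\log n}n\Big\},
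$$
*where the infimum is over the triples $(K,E,\theta)$ that the estimator considers.*

**Proof.** For each choice of $E$ entries allowed to be nonzero in $\mathbf Q^\circ$, divide the parameter range into cubes of side $c'n^{-3}$. Keep one model from each cube that contains one. Since $\mathbf Q\ge n^{-2}$ and $\gamma_x\ge1/n$, a small $c'$ depending only on $\mathcal Y$ ensures that two log-likelihoods from the same cube differ by at most $1$ on $\mathcal Y^n$.

There are at most $n^{2E}$ choices of entries. Each involves $O(E)$ parameters, with ranges of length $O(n^2)$. The resulting net $\mathcal N_{K,E}$ thus has at most $n^{\kappa_1E}$ elements, where $\kappa_1$ depends only on $\mathcal Y$. Set $\kappa_0=2\kappa_1+8$.

There are at most $n^3$ pairs $(K,E)$, so
$$
Z=\sum_{K,E}\ \sum_{\theta'\in\mathcal N_{K,E}}n^{-(\kappa_1+3)E}\,\frac{e^{-F_n(\theta')/2}}{\operatorname{Aff}(\theta')}
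$$
has mean at most $1$. Hence $\mathbb E^*\log Z\le0$.

Let $\theta'$ be the net point associated with $\hat\theta$. For any competitor $\theta\in S_{K,E,n}$, the definition of the estimator gives
$$
F_n(\theta')\le1+F_n(\theta)+\kappa(E-\hat E)\log n .
$$
Keeping only the term $\theta'$ in $Z$, we find
$$
\mathbb E^*\big[-\log\operatorname{Aff}(\theta')+\hat E\log n\big]\le\tfrac12\big(1+n\mathbf K_n(\theta)+\kappa E\log n\big).
$$
The result follows from Lemma 13 and $|\mathbf K_n(\theta')-\mathbf K_n(\hat\theta)|\le1/n$. ∎

### B.3 End of the proofs of Theorems 3 and 4

**Upper bounds.** Apply Proposition 5 with $\varepsilon=n^{-\alpha/(2\alpha+1)}$ for $\hat\theta^{\rm sparse}$, and with $\varepsilon=n^{-\bar\alpha/(2\bar\alpha+1)}$ for $\hat\theta^{\rm full}$. Call the resulting HMM $\theta^\circ$.

Since $3\alpha/4\le\bar\alpha\le\alpha$, it has at most $Cn^{2/3}(\log n)^C$ states. Under [A⋆smooth] we have $2\alpha\le\beta$, so its emissions have size at most $Cn\log n$. For $n\ge n_0$, its modification $\theta$ given by (1) therefore belongs to our models.

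For every $m$, we have $p_\theta(y_1^m)\ge(1-1/n)^{2m}p_{\theta^\circ}(y_1^m)$. Hence $\mathbf K(\theta)\le\mathbf K(\theta^\circ)+4/n$, and Lemma 12 gives
$$
\mathbf K_n(\theta)\le C\varepsilon^2(\log n)^C .
$$
By Lemma 14, the risk of $\hat\theta^{\rm sparse}$ is at most $C(\varepsilon^2+\varepsilon^{-1/\alpha}/n)(\log n)^C$. The risk of $\hat\theta^{\rm full}$ is at most $C(\varepsilon^2+\varepsilon^{-1/\bar\alpha}/n)(\log n)^C$. With our choices of $\varepsilon$, these are the stated bounds.

**Lower bound in Theorem 4.** Under [A⋆memory], it follows from Theorem 3. Under [A⋆smooth], let $K_0=\lceil n^{1/(4\bar\alpha+2)}\rceil$, and take the process that Lemma 11 provides for $K_0$ states. Then
$$
\varepsilon^2\asymp n^{-2\bar\alpha/(2\bar\alpha+1)},\qquad n\varepsilon^2\asymp K_0^2 .
$$
The one-state model with uniform emission belongs to $S_{1,1,n}$ and has $\mathbf K_n\le\varepsilon^2$. Let $\hat K$ be the selected number of states, so that $\hat E=\hat K^2$. For $n\ge n_0$, Lemma 14 gives
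$$
\mathbb E^*\hat K^2\le C\Big(\frac{K_0^2}{\log n}+1\Big)\le\frac{K_0^2}2 .
$$
So $\hat K\le K_0$ with probability at least $1/2$. On this event, Lemmas 11 and 12 give
$$
\mathbf K_n(\hat\theta^{\rm full})\ge c\varepsilon^2-C\frac{\log n}n\ge\frac c2\,\varepsilon^2 . \qquad∎
$$
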